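\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{principle}{Rule}
\newtcolorbox{graybox}{colback=gray!12,colframe=gray!50,boxrule=0.35pt,arc=2pt,left=4pt,right=4pt,top=2pt,bottom=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\fPF}{\mathbf{f}_{\rm PF}}
\newcommand{\Qa}{Q_{\rm area}}
\newcommand{\Qs}{Q_{\rm space}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
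\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\gap}{gap}

\title{REEF: The Optimal Number of Scalarizations for\\ Uniform Coverage of the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear scalarization turns a weight vector into a point of the Pareto front (PF), but evenly spread weights give unevenly spread points. We determine, up to logarithmic factors, how many scalarized solves it takes to correct this, for every fixed number $M=d+1\ge3$ of objectives. Let $\kappa$ be the ratio of the largest to the smallest speed at which the weight moves the solution along the PF. Drawing $N$ independent points uniformly in surface area takes
\[
\widetilde\Theta\Big(\max_{0\le j\le d}N^{j/d}\,\kappa^{(d-j)\left(\frac1d+\frac1{d-1}+\dots+\frac1{d-j+1}\right)}\Big)
\]
solves. For a single point the exponent of $\kappa$ is $1/2$ with three objectives, $5/6$ with four, and $M/e-\Oc(1)$ in general. Producing $N$ evenly spaced points takes $\widetilde\Theta(N+\kappa^{(d-1)/2}N^{(d-1)/d})$ solves. The upper bounds come from \textbf{REEF} (\textbf{R}ejection from \textbf{E}llipsoidal \textbf{E}nvelopes of the \textbf{F}ront) and a deterministic variant. They need no regularity beyond the speed bounds, and the sampler has no discretization floor. The lower bounds hold for all randomized algorithms, on unconstrained, smooth, strongly convex problems. Finally, one uniform point can require $2^{\Omega(M)}$ solves even when every objective has a constant condition number.
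\end{abstract}

\section{Introduction}

In multi-objective optimization (MOO) one minimizes $\h(\bu)=[h_1(\bu),\dots,h_M(\bu)]^\top$ over a set $\mathcal U$, and often wants a finite menu of solutions that represents all trade-offs evenly. The usual tool is linear scalarization (LS). For a weight $\bw$ in the probability simplex $\Delta_M$, an inner solver returns
\begin{equation}\label{eq:LS}
\bu^*_\bw\in\arg\min_{\bu\in\mathcal U}\ip{\bw}{\h(\bu)},\qquad \fPF(\bw):=\h(\bu^*_\bw).
\end{equation}
One such \emph{call} may be a full training run, so the number of calls is the cost that matters.

Jiang, Huang and Chen~\cite{surf} traced the uneven coverage of the Pareto front (PF) by LS to the varying \emph{traversal speed} of $\fPF$. For two objectives, their method SURF estimates the arc-length distribution function and inverts it. They left higher-dimensional fronts open. The successor method SURFACE~\cite{surface} handles them under higher-order smoothness, for large $N$ and up to an error floor. These are guarantees for particular methods, and they leave the basic question unanswered:
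\begin{center}
\emph{\textbf{How many calls} does it take to spread $N$ solutions \textbf{uniformly over a PF with $M$ objectives}?}
\end{center}

We answer it for both common meanings of ``uniformly'': uniform in surface area, and evenly spaced. Let $d=M-1$, let $\kappa$ be the ratio of the extreme traversal speeds, and put $\tau_0=0$ and $\tau_j=\frac1d+\dots+\frac1{d-j+1}$. Up to logarithms and factors depending only on $M$, the two answers are
\begin{equation}\label{eq:Q}
\Qa:=\max_{0\le j\le d}N^{j/d}\kappa^{(d-j)\tau_j},\qquad
\Qs:=N+\kappa^{(d-1)/2}N^{(d-1)/d}.
\end{equation}
Table~\ref{tab:main} lists the first cases.

\begin{table}[h]
\centering
\begin{tabular}{clll}
\toprule
$M$ & Rejection from uniform weights & Uniform in area (optimal) & Evenly spaced (optimal)\\
\midrule
3 & $\kappa^2N$ & $N+\kappa^{1/2}N^{1/2}$ & $N+\kappa^{1/2}N^{1/2}$\\
4 & $\kappa^3N$ & $N+\kappa^{5/6}N^{2/3}$ & $N+\kappa N^{2/3}$\\
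5 & $\kappa^4N$ & $N+\kappa^{13/12}N^{3/4}+\kappa^{7/6}N^{1/2}$ & $N+\kappa^{3/2}N^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of calls for $N$ points, up to logarithmic factors. The baseline accepts a uniform weight with probability proportional to the area density, which it must be able to evaluate.}
\label{tab:main}
\end{table}

The difficulty lies at the boundary of the simplex. With three or more objectives, a tiny set of weights near a face can be mapped onto a large piece of the PF, and calls elsewhere give no sign of it. Convexity limits how many hiding places there can be, and we find this limit. The resulting algorithm, REEF, follows two rules.
\begin{graybox}
\begin{principle}
Give every multiplicative scale of the weights the same number of calls, and use them to enclose the corresponding part of the PF in ellipsoids.
\end{principle}
\begin{principle}
Propose a target inside these ellipsoids, and steer the weight until the solution reaches the target or the target is rejected.
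\end{principle}
\end{graybox}

\begin{enumerate}[leftmargin=*,align=left]
\item[\textbf{C1) Geometry of the PF.}] Section~\ref{sec:geo} bounds lower-dimensional slices of the PF by its total area (Proposition~\ref{prop:slice}). This inequality is the source of the harmonic sums in~\eqref{eq:Q}. It also constructs small envelopes of the PF from few calls (Proposition~\ref{prop:cover}).
\item[\textbf{C2) Optimal algorithms.}] Section~\ref{sec:alg} attains both bounds in~\eqref{eq:Q} (Theorems~\ref{thm:area} and~\ref{thm:space}). The sampling error enters the cost only through a logarithm. Neither fixed active constraints nor continuous second derivatives are assumed.
\item[\textbf{C3) Matching lower bounds.}] Section~\ref{sec:hard} shows that no way of choosing the weights improves on~\eqref{eq:Q}, and that an exponential dependence on $M$ is unavoidable even for well-conditioned objectives (Theorem~\ref{thm:dim}).
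\end{enumerate}

\paragraph{Related Work.}
The closest papers are SURF~\cite{surf} and SURFACE~\cite{surface}. The latter matches a preference density on the PF up to a cell-mass error $\Oc(N^{-2/d})$. Its main theorem assumes $C^{3,1}$ objectives and $N=\Omega(\kappa_\vartheta^{3d/2})$, where $\kappa_\vartheta$ is a ratio of area densities. It covers Tchebycheff scalarization and inexact solves, which we do not, and its error criterion differs from ours. Other methods for spreading points include normal-boundary intersection~\cite{das}, equispacing constraints~\cite{pereyra} and UMOD~\cite{umod}. Our spacing criterion combines the coverage and uniformity measures of Say\i n~\cite{sayin}. Daskalakis, Diakonikolas and Yannakakis~\cite{ddy} count LS calls for a different task, approximating a bi-objective front by a convex hull. We know of no earlier lower bound beyond $N$ for either task studied here.

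Several of our tools are borrowed. Counting Macbeath regions through the volumes of their polars is the method of Arya, da Fonseca and Mount~\cite{adm}. Proposition~\ref{prop:cover} adapts it to gradient images and adds a bound on the envelope's volume. Chewi et al.~\cite{chewi} obtained an optimal one-dimensional log-concave sampler by building an envelope and then rejecting. Farthest-point selection is due to Gonzalez~\cite{gonzalez}.

\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, $|A|$ for the volume of a set, and $A^\circ$ for its polar. For $J\subseteq[d]$, $H_{JJ}$ is a principal submatrix of $H$, with determinant $1$ if $J=\emptyset$. We always write $j$ for the size of $J$ and $m=d-j$. Except in Theorem~\ref{thm:dim} and the estimate $M/e-\Oc(1)$, constants in $\Oc$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $M$. A tilde hides logarithmic factors.

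\section{Pareto Front Geometry with Many Objectives}\label{sec:geo}

Fix $M\ge3$. We use one assumption. Its two-objective version is the conclusion of~\cite[Lemma~1]{surf}.

\begin{assumption}[Bounded traversal speed]\label{ass}
For each $\bw\in\Delta_M$ the vector $\fPF(\bw)$ in~\eqref{eq:LS} exists and is unique. The map $\fPF$ is Lipschitz. At almost every $\bw$, every $v$ tangent to $\Delta_M$ satisfies $v_{\min}\|v\|\le\|D\fPF(\bw)v\|\le v_{\max}\|v\|$, where $v_{\min}>0$.
\end{assumption}

We scale the objectives so that $v_{\min}=1$ and write $\kappa=v_{\max}$. The front is $\F:=\fPF(\Delta_M)$. Under hidden strong convexity it is the whole PF~\cite[Proposition~1]{surf}; in general it is the part that LS can reach. An algorithm knows $\kappa$, may be randomized, chooses its weights adaptively, and returns points $z_1,\dots,z_N$ from among the answers it received. Its cost is its worst-case number of calls.

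\begin{definition}[Uniform coverage]
An algorithm is a \emph{uniform sampler} with accuracy $\eta$ and failure probability $\eta'$ if its output can be coupled with independent points $Z_1,\dots,Z_N$, each uniform for surface area on $\F$, so that $\Pr(\max_i\|z_i-Z_i\|>\eta)\le\eta'$. For $N\ge2$, the output is \emph{$\Gamma$-evenly spaced} if
\[
\max_{z\in\F}\min_i\|z-z_i\|\le\Gamma\min_{i\ne l}\|z_i-z_l\|.
\]
\end{definition}

Write $\bw=(w,1-\sum_kw_k)$ with $w\in\Delta:=\{w\in\R_+^d:\sum_kw_k\le1\}$. Define
\[
\varphi(w):=-\ip{\bw}{\fPF(\bw)},\qquad L(z):=(z^{(M)}-z^{(k)})_{k\in[d]},
\]
where $z^{(k)}$ is the $k$th coordinate of $z\in\R^M$.

\begin{lemma}[The front is a gradient image]\label{lem:grad}
Under Assumption~\ref{ass}, $\varphi$ is convex and $\nabla\varphi(w)=L(\fPF(\bw))$. The eigenvalues of $H:=\nabla^2\varphi$ are $\gtrsim1$ and $\lesssim\kappa$ almost everywhere. The map $L$ is a bijection from $\F$ onto $D:=\nabla\varphi(\Delta)$, and both it and its inverse are $\Oc(1)$-Lipschitz. In the coordinate $y=\nabla\varphi(w)$, surface area on $\F$ is $\|\bw\|\,dy$.
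\end{lemma}

The proof is in Appendix~\ref{app:grad}. A call thus reveals $\varphi(w)$ and $\nabla\varphi(w)$. Any objective can play the role of the last one, which gives $M$ \emph{charts}. Their $y$-coordinates differ by fixed linear maps of determinant $\pm1$, so $V:=|D|$ is the same in all of them. For the upper bounds we rescale the objectives and enlarge $\kappa$, each by a constant factor, so that in every chart
\begin{equation}\label{eq:hess}
I\preceq H\preceq\kappa I\quad\text{a.e.},\qquad V=\int_\Delta\det H\gtrsim1 .
\end{equation}

\subsection{Boxes, Slices and Envelopes}

Let $\theta=1/(2Md(d+4))$. A \emph{box} is a set $R=c+S[-1,1]^d$ in some chart, where all $c_k>0$, $\sum_kc_k\le1-1/M$, and $S=\Diag(s_1,\dots,s_d)$ with $s_k=\theta c_k$. For $0<\delta<1/(2M)$, let $\Delta^\delta$ be the set of weights whose $M$ coordinates are all at least $\delta$. Given such a weight, put a largest coordinate last and round the others down to the grid $\{\delta(1+\theta)^i\}_{i\ge0}$. The result is the center of a box containing the weight. So a fixed family $\mathcal R_\delta$ of $\Oc(\log^d(1/\delta))$ boxes, all with $s_k\ge\theta\delta$, covers $\Delta^\delta$.

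For a box and $J\subseteq[d]$ define
\[
W_J:=\prod_{k\in J}s_k,\qquad a_J:=W_J\int_{[-4,4]^d}\det H_{JJ}(c+Sx)\,dx .
\]
Up to a constant, $a_J$ is the average $j$-dimensional volume swept by the coordinates $y_J$ when only the weights $w_J$ move. Trivially $W_J\lesssim a_J\lesssim\kappa^jW_J$. The next result says that a large slice forces a large front.

\begin{proposition}[Slice inequality]\label{prop:slice}
For every box and every nonempty $J\subseteq[d]$,
\begin{equation}\label{eq:slice}
a_J\,(\kappa^ja_JW_J)^{m/(2j)}\lesssim V\kappa^{\,m\tau_jd/j}.
\end{equation}
If $j=d-1$, then also $a_JW_J\lesssim V$.
\end{proposition}

The slices in turn determine the cost of enclosing the image of a box.

\begin{proposition}[Envelope]\label{prop:cover}
For a box $R$ and $\eps>0$, put $t=\sqrt{\kappa\eps}$ and $P(\eps)=\sum_{J\subseteq[d]}a_JW_J\eps^{-j}$. A deterministic procedure $\textsc{Cover}(R,\eps)$ produces, one at a time, $\Oc(\sqrt{P(\eps)})$ queried weights $w^i$ and explicit convex \emph{cells} $\Cc_i\subseteq\nabla\varphi(w^i)+[-t,t]^d$ such that
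\[
\nabla\varphi(R)\subseteq\bigcup_i\Cc_i,\qquad \sum_i|\Cc_i|\lesssim P(\eps)\prod_{k=1}^d\min\{\eps/s_k,\,t\}.
\]
Each cell costs $\Oc(\log(2+\kappa/\eps))$ calls.
\end{proposition}

The two propositions are proved in Appendices~\ref{app:slice} and~\ref{app:cover}.

\section{REEF: Algorithm for Uniform Coverage of the Pareto Front}\label{sec:alg}

To steer toward a target $y\in\R^d$, let $w(y)$ be the minimizer of $\varphi(w)-\ip yw$ over $\Delta$. Then $w(\nabla\varphi(w))=w$, and $y=\nabla\varphi(w(y))$ whenever $w(y)$ is interior. If $y$ is within $\Oc(\kappa)$ of $D$, the minimized function varies by $\Oc(\kappa)$ on $\Delta$. The center-of-gravity method~\cite[Theorem~2.1]{bubeck} reaches $(1-1/e)^{T/d}$ times this variation in $T$ calls. By strong convexity, for $\zeta\le1$ it finds in $\Oc(\log(2\kappa/\zeta))$ calls a queried weight within $\zeta$ of $w(y)$. We denote this weight by $\textsc{Steer}(y,\zeta)$.

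Algorithm~\ref{alg} combines envelopes and steering. In it, $c_*$ is a small constant and $C_*$ a large one, both depending only on $M$, and $\alpha(w):=\|\bw\|\,\mathbf 1\{w\in\Delta^\delta\}$.

\begin{algorithm}[t]
\caption{REEF: \textbf{R}ejection from \textbf{E}llipsoidal \textbf{E}nvelopes of the \textbf{F}ront}\label{alg}
\begin{algorithmic}[1]
\Require Number of points $N$, speed ratio $\kappa$, error $\eta$.
\State Set $n=\Qa$, $\delta=c_*\eta/(N\kappa^d)$ and $\zeta=\delta/(2M)$.
\For{each box $R\in\mathcal R_\delta$}
\State For each power of two $\eps\in[c_*\delta^2/n^2,\,C_*\kappa]$, run $\textsc{Cover}(R,\eps)$, aborting if it exceeds $C_*n$ cells.
\State Keep the completed cover of least total volume, and map its cells to one fixed chart.
\EndFor
\Repeat
\State Pick a kept cell with probability proportional to its volume, and a uniform point $y$ in it.
\State Set $\tilde w=\textsc{Steer}(y,\zeta)$, and let $\nu(y)$ be the number of kept cells containing $y$.
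\State Accept $\tilde w$ with probability $\alpha(\tilde w)/\nu(y)$.
\Until{$N$ weights are accepted, or the trial limit in Appendix~\ref{app:area} is reached.}
\Ensure The answers at the accepted weights, padded with arbitrary answers if there are fewer than $N$.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity Analysis.}
Our main theorem says that REEF is optimal up to logarithms, for all $N$ and all large $\kappa$ simultaneously.

\begin{graybox}
\begin{theorem}[Complexity of uniform sampling]\label{thm:area}
Fix $M\ge3$ and consider the problems satisfying Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $N\ge1$ and $\eta\in(0,\frac12]$, Algorithm~\ref{alg} is a uniform sampler with accuracy $\eta$ and failure probability $\eta$. It makes $\Oc\big(\Qa\log^{M+1}(\kappa N/\eta)\big)$ calls.
\item There are $c,\kappa_0>0$, depending only on $M$, such that for all $N\ge1$ and $\kappa\ge\kappa_0$, every uniform sampler with accuracy $cN^{-1/d}$ and failure probability $c$ needs at least $c\,\Qa$ calls.
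\end{enumerate}
\end{theorem}
\end{graybox}

For part~(i), the two propositions show that $n$ cells per box enclose its image in volume $\Oc(Vn/N)$. Then $\widetilde\Oc(n)$ proposals yield $N$ acceptances. The proofs of the two parts are in Appendices~\ref{app:area} and~\ref{app:lowarea}.

\begin{remark}[The exponent]
Since $\ln\frac{d+1}{m+1}\le\tau_j\le\ln\frac dm$, the exponent of $\kappa$ for one point is $\max_jm\tau_j=M/e-\Oc(1)$. At the other extreme, $\Qa=N$ exactly when $N\ge\kappa^{d\tau_{d-1}}$; see~\eqref{eq:prod}. For three objectives this threshold is $N\ge\kappa$.
\end{remark}

Even spacing is a different task, because it must also reach thin parts of the PF that have negligible area. Here we use \textsc{Cover} only to locate the boundary of $D$, fill the interior by steering to grid points, and select $N$ points greedily.

\begin{graybox}
\begin{theorem}[Complexity of even spacing]\label{thm:space}
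Fix $M\ge3$, let $N\ge2$, and consider the problems satisfying Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A deterministic algorithm returns $N$ points that are $2$-evenly spaced, using $\Oc\big(\Qs\log^{M+1}(\kappa N)\big)$ calls.
\item For every $\Gamma\ge1$ there is $c=c(M,\Gamma)>0$ such that, for $\kappa\ge\kappa_0$, every algorithm whose output is $\Gamma$-evenly spaced with probability at least $\frac12$ needs at least $c\,\Qs$ calls.
\end{enumerate}
\end{theorem}
\end{graybox}

The proofs are in Appendices~\ref{app:space} and~\ref{app:lowspace}.

\section{Hard Instances}\label{sec:hard}

Let $\varphi$ be a smooth, strongly convex function on $\R^d$ with bounded Hessian, and let $\varphi^*$ be its convex conjugate. All our hard instances have the form
\begin{equation}\label{eq:inst}
h_k(\bu)=\varphi^*(\bu)-u_k\quad(k\in[d]),\qquad h_M(\bu)=\varphi^*(\bu),\qquad \bu\in\R^d .
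\end{equation}
These are linear rewards with a common regularizer, the structure of the regularized reinforcement learning problems in~\cite{surf}. The LS value is $-\varphi(w)$, so $\varphi$ is the function of Lemma~\ref{lem:grad}.

For Theorem~\ref{thm:area}, we make the speed large on nested, ever thinner neighborhoods of a vertex, an edge, a triangle, and so on. This creates a large $j$-dimensional slice while the area of $\F$ stays $\Oc(1)$. A bump carrying a $1/N$ share of the area then fits in any of about $N^{j/d}\kappa^{m\tau_j}$ disjoint places. The instances coincide near every weight outside the bump. So the lower bounds hold even if each call also returns the minimizer and all derivatives of $\fPF$.

The constants above depend on $M$. The last theorem shows that an exponential dependence remains when the objectives are well conditioned. Its proof is in Appendix~\ref{app:dim}.

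\begin{graybox}
\begin{theorem}[Exponential cost in the number of objectives]\label{thm:dim}
There is an absolute constant $\mu>0$ with the following property. For every $M\ge3$, consider the instances~\eqref{eq:inst} with $\mu I\preceq\nabla^2h_k\preceq2I$ for all $k$. A uniform sampler for them with $N=1$, accuracy $1/(2M)$ and failure probability $\frac14$ needs at least $\frac12\exp(\lfloor d/2\rfloor/8)$ calls.
\end{theorem}
\end{graybox}

\section{Conclusion}

For any fixed number of objectives, the worst-case cost of uniform PF coverage by LS is determined, up to logarithms, by $N$ and the speed ratio $\kappa$. It is far below the cost of rejection from uniform weights, and is nearly linear in $N$ once $N$ passes an explicit threshold. No method is polynomial in both $M$ and $\kappa$. The hard cases hide area near the faces of the simplex, and the optimal algorithms respond by searching the weights on a multiplicative scale. The corresponding questions for Tchebycheff scalarization and for noisy solvers remain open.

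\appendix

\section{Geometry Analysis Details}

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

We have $\varphi(w)=\max_{z\in\h(\mathcal U)}\{\ip w{L(z)}-z^{(M)}\}$. So $\varphi$ is convex with subgradient $L(\fPF(\bw))$. This subgradient is continuous in $w$, hence it is the gradient.

Let $y=\nabla\varphi(w)$. The last coordinate of $\fPF(\bw)$ equals $\ip wy-\varphi(w)=\max_{w'\in\Delta}\{\ip{w'}y-\varphi(w')\}$, a $1$-Lipschitz function of $y$. The other coordinates are obtained by subtracting $y_k$. This gives the Lipschitz inverse of $L$.

Differentiating in $w$ gives the Jacobian $B_wH$ for $\fPF$, where $B_w\xi=\ip w\xi\mathbf 1-(\xi,0)$. The matrix $B_w$ is bounded and $LB_w=I$, so its singular values are $\asymp1$. The bounds on $H$ follow. In particular $\varphi$ is strongly convex and $\nabla\varphi$ is injective. The $d\times d$ minors of $B_w$ are, up to sign, the $M$ coordinates of $\bw$. By the Cauchy--Binet and area formulas, surface area is $\|\bw\|\det H\,dw=\|\bw\|\,dy$.\qed

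\subsection{Proof of Proposition~\ref{prop:slice}: The Slice Inequality}\label{app:slice}

By the choice of $\theta$, the set $\Omega=\prod_k[c_k-(d+4)s_k,\,c_k+(d+4)\theta]$ lies in the interior of $\Delta$. It contains $c+S[-4,4]^d$. For $J=[d]$, inequality~\eqref{eq:slice} reads $a_J\lesssim V$, which is then immediate. So let $m\ge1$.

Mollifying $\varphi$ preserves $I\preceq H\preceq\kappa I$ near $\Omega$, and the mollified Hessians converge almost everywhere. By dominated convergence we may assume that $\varphi$ is smooth near $\Omega$ and $\int_\Omega\det H\le2V$.

Write $w=(p,u)$, where $p$ holds the coordinates in $J$ and $u$ the others. Define
\[
A_J:=\sup_u\int_{\prod_{k\in J}[c_k-(4+m)s_k,\;c_k+(4+m)s_k]}\det H_{JJ}(p,u)\,dp,
\]
with the supremum over $u\in U_J:=\prod_{l\notin J}[c_l-(4+m)s_l,\,c_l+(4+m)\theta]$, and set $A_\emptyset=1$. Then $a_J\lesssim A_J$. Write $J-k$ for $J\setminus\{k\}$. Since $\det H_{JJ}\le\kappa\det H_{J-k,J-k}$,
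\begin{equation}\label{eq:T2}
A_J\lesssim\kappa s_kA_{J-k}\qquad\text{for every }k\in J.
\end{equation}

\paragraph{Step 1: A slice loses volume slowly as it is moved.}
Let $J\neq\emptyset$. Take a smooth cutoff $0\le\chi(p)\le1$ that equals $1$ on the domain of integration above, is supported where all $|p_k-c_k|\le(5+m)s_k$, and has $|\partial_k\chi|\le2/s_k$. Put
\[
\mathcal I(u)=\int\chi^2\det H_{JJ}\,dp>0,\qquad u\in U_J+[0,\theta]^m .
\]
Fix $l\notin J$, and let $b=(H_{kl})_{k\in J}$ and $\omega=(\det H_{JJ})H_{JJ}^{-1}b$. The cofactor matrix of a Hessian has divergence-free rows~\cite[\S8.1.4]{evans}. Hence $\partial_l\det H_{JJ}=\sum_{k\in J}\partial_k\omega_k$, and
\begin{equation}\label{eq:flux}
\partial_l\mathcal I=-2\sum_{k\in J}\int\chi\,(\partial_k\chi)\,\omega_k\,dp .
\end{equation}
Positivity of $H$ gives $b^\top H_{JJ}^{-1}b\le H_{ll}\le\kappa$. By Cauchy--Schwarz for the form $H_{JJ}^{-1}$,
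\[
\omega_k^2\le(\det H_{JJ})^2(H_{JJ}^{-1})_{kk}\,\kappa=\kappa\det H_{JJ}\det H_{J-k,J-k}.
\]
The integral of $\det H_{J-k,J-k}$ over the support of $\chi$ is $\lesssim s_kA_{J-k}$, because the ranges defining $A_{J-k}$ use $5+m$ in place of $4+m$. Applying Cauchy--Schwarz in~\eqref{eq:flux} therefore gives
\[
\big|\partial_l\sqrt{\mathcal I}\big|\lesssim\max_{k\in J}\sqrt{\kappa A_{J-k}/s_k}.
\]
Since $H\succeq I$, all its Schur complements are $\succeq I$, so $\det H_{JJ}\le\det H$. Thus for $u_0\in U_J$ and $0<r\le\theta$, some $u_1\in u_0+[0,r]^m$ has $\mathcal I(u_1)\le2Vr^{-m}$. Moving from $u_1$ back to $u_0$, we get a constant $C_0$ with
\begin{equation}\label{eq:T1}
A_J\le C_0\Big(Vr^{-m}+r^2\kappa\max_{k\in J}\frac{A_{J-k}}{s_k}\Big)\qquad(0<r\le\theta).
\end{equation}

\paragraph{Step 2: Induction on $j$.}
For $m\ge1$ put
\[
\Psi_J:=V^{1/d}\Big(\frac{A_J}V\Big)^{1/m}\Big(\frac{\kappa^jW_J}{A_J}\Big)^{1/(2d)}
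=\Big(\frac{A_J}V\Big)^{j/(dm)}(\kappa^jA_JW_J)^{1/(2d)} .
\]
We show that $\Psi_J\lesssim\kappa^{\tau_j}$. Raising this to the power $dm/j$ and using $a_J\lesssim A_J$ gives~\eqref{eq:slice}. The base case is $\Psi_\emptyset=1$. For $j\ge1$, set $r=(2C_0V/A_J)^{1/m}$.

If $r>\theta$, then $A_J\lesssim V$. Since also $A_JW_J\lesssim\kappa^j$, the second expression gives $\Psi_J\lesssim\kappa^{j/d}\le\kappa^{\tau_j}$.

If $r\le\theta$, let $k$ attain the maximum in~\eqref{eq:T1} and put $g=\kappa s_kA_{J-k}/A_J$. Then $g\gtrsim1$ by~\eqref{eq:T2}. The first term of~\eqref{eq:T1} equals $A_J/2$, so
\[
A_J\lesssim\Big(\frac V{A_J}\Big)^{2/m}\frac{\kappa^2A_{J-k}^2}{gA_J},
\qquad\text{that is,}\qquad
\Big(\frac{A_J}V\Big)^{\frac1m}\lesssim\Big(\frac{\kappa A_{J-k}}V\Big)^{\frac1{m+1}}g^{-\frac1{2(m+1)}} .
\]
Moreover $\kappa^jW_J/A_J=g\,\kappa^{j-1}W_{J-k}/A_{J-k}$. As $m+1\le d$ and $g\gtrsim1$,
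\[
\Psi_J\lesssim\kappa^{\frac1{m+1}}\,\Psi_{J-k}\;g^{\frac1{2d}-\frac1{2(m+1)}}\lesssim\kappa^{\frac1{m+1}+\tau_{j-1}}=\kappa^{\tau_j}.
\]

\paragraph{Step 3: The bound for $j=d-1$.}
Here block inversion gives $\omega_k=-(\det H)(H^{-1})_{kl}$, so $|\omega_k|\le\det H$. Take $r=\theta$ and integrate~\eqref{eq:flux} from $u_1$ to $u_0$. This gives $A_J\lesssim V/\min_{k\in J}s_k$. Since all $s_k\le1$, we obtain $a_JW_J\lesssim V$.\qed

\subsection{Proof of Proposition~\ref{prop:cover}: The Envelope}\label{app:cover}

Let $\bar\varphi(x)=\varphi(c+Sx)/\eps$. Let $f(x)=\bar\varphi(x)+\|x\|^2/2$ on $[-4,4]^d$, and $f=+\infty$ elsewhere. Expanding the determinant in principal minors,
\begin{equation}\label{eq:P}
\big|\nabla f\big((-4,4)^d\big)\big|=\int_{[-4,4]^d}\det(I+SHS/\eps)\,dx=P(\eps)=:P .
\end{equation}
For $x\in[-2,2]^d$ define the following analogue of a Macbeath region:
\[
K(x):=\{v:\ f(x+v)+f(x-v)-2f(x)\le1\}.
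\]
This is a symmetric convex body. It lies in the unit ball, by strong convexity, and contains the ball of radius $(1+\kappa/\eps)^{-1/2}$.

\begin{lemma}[Slow variation]\label{lem:slow}
Let $x,x'\in[-2,2]^d$ and $x'\in x+\frac18K(x)$. Then $\frac14K(x)\subseteq K(x')\subseteq4K(x)$.
\end{lemma}
\begin{proof}
Assume first only that $x'\in x+\frac12K(x)$. After subtracting its tangent at $x$, the function $f$ takes values in $[0,1]$ on $x+K(x)$. So for $v\in\frac12K(x)$ the second difference at $x'$ is at most $2$. It is convex in $v$ and vanishes at $0$, so $v/2\in K(x')$. This is the first inclusion. Under the full hypothesis it gives $x\in x'+\frac12K(x')$, and exchanging the roles gives the second.
\end{proof}

\begin{lemma}\label{lem:integral}
$\int_{[-2,2]^d}|K(x)|^{-2}\,dx\lesssim P$.
\end{lemma}
\begin{proof}
Let $\gap(x,y)=f(x)+f^*(y)-\ip xy\ge0$. Put $Y(x)=\{y:\gap(x,y)\le1\}$ and $X(y)=\{x:\gap(x,y)\le1\}$. Fix $x\in[-2,2]^d$ and write $K=K(x)$, $Y=Y(x)$. The set $Y$ is compact and convex, with support function~\cite[\S23]{rock}
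\[
h_Y(v)=\inf_{\lambda>0}\frac{f(x+\lambda v)-f(x)+1}\lambda .
\]
Let $v\in\partial K$, and subtract from $f$ its tangent at $x$; this only translates $Y$. Then $f\ge0$ and $f(x+v)+f(x-v)=1$, so we may assume $f(x+v)\ge\frac12$. The quotient above is at least $\frac12$ for $\lambda\ge1$ by convexity, and at least $1$ for $\lambda\le1$. Also $h_Y(-v)\ge0$. So $h_Y(v)+h_Y(-v)\ge\frac12$ on $\partial K$, which means $Y-Y\supseteq\frac12K^\circ$.

We use two classical facts~\cite{schneider}: a convex body with centroid $\bar y$ satisfies $Y-Y\subseteq(d+1)(Y-\bar y)$, and $|K||K^\circ|\gtrsim1$. The first gives $\bar y+2aK^\circ\subseteq Y$ with $a=1/(4d+4)$. Let $y\in\bar y+aK^\circ$, $\xi\in aK^\circ$ and $x'\in X(y)$. Then
\[
\ip{x'-x}\xi=\gap(x',y)+\gap(x,y+\xi)-\gap(x',y+\xi)-\gap(x,y)\le2 .
\]
Hence $X(y)\subseteq x+\frac2aK$ for all these $y$, and
\[
\int_{Y(x)}\frac{dy}{|X(y)|}\gtrsim\frac{|K^\circ|}{|K|}\gtrsim|K(x)|^{-2}.
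\]
Integrate over $x\in[-2,2]^d$. Since $y\in Y(x)$ if and only if $x\in X(y)$, Tonelli's theorem bounds the integral of the left side by $|\bigcup_xY(x)|$. If $y\in Y(x)$, strong convexity puts the minimizer of $f-\ip y\cdot$ within $\sqrt2$ of $x$, hence in the open cube. So $y\in\nabla f((-4,4)^d)$, and~\eqref{eq:P} finishes the proof.
\end{proof}

\paragraph{The procedure.}
While possible, pick $x_i\in[-1,1]^d$ outside $\bigcup_{l<i}(x_l+\frac12E_l)$ and query $w^i=c+Sx_i$. Compute an origin-centered ellipsoid $E_i$ with $E_i\subseteq K_i\subseteq\lambda_dE_i$, where $K_i=K(x_i)$ and $\lambda_d\ge1$ depends only on $d$.

This is possible because two calls, at $x_i\pm v$, decide whether a point $v$ of the unit ball lies in $K_i$, and otherwise give a separating hyperplane. Given such an oracle for a body between concentric balls of radii $r$ and $1$, the shallow-cut ellipsoid method finds such a rounding in $\Oc(\log(2/r))$ steps~\cite[\S3.3, \S4.6]{gls}. It can be centered because $K_i=\frac12(K_i-K_i)$. Finally output
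\[
\Cc_i=\nabla\varphi(w^i)+\big(B_i\cap[-t,t]^d\big),\qquad B_i=2\eps S^{-1}E_i^\circ .
\]

\paragraph{Number of cells.}
Let $\beta=1/(34\lambda_d)$. Suppose that $x_i+\beta K_i$ meets $x_l+\beta K_l$, with $l<i$. Two uses of Lemma~\ref{lem:slow} give $K_i\subseteq16K_l$. Then $x_i-x_l\in17\beta K_l\subseteq\frac12E_l$, a contradiction. So these sets are disjoint subsets of $[-2,2]^d$, and Lemmas~\ref{lem:slow} and~\ref{lem:integral} give
\begin{equation}\label{eq:sums}
\sum_i|K_i|\lesssim1,\qquad \sum_i|K_i|^{-1}\lesssim\sum_i\int_{x_i+\beta K_i}|K(x)|^{-2}dx\lesssim P .
\end{equation}
By Cauchy--Schwarz the procedure stops after $\Oc(\sqrt P)$ cells.

\paragraph{The cells cover $\nabla\varphi(R)$.}
Let $w=c+Sx\in R$. Then $x\in x_i+\frac12K_i$ for some $i$. The second differences of $\bar\varphi$ are at most those of $f$. So $\bar\varphi$ minus its tangent at $x_i$ takes values in $[0,1]$ on $x_i+K_i$. By convexity,
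\[
\ip{\nabla\bar\varphi(x)-\nabla\bar\varphi(x_i)}v\le1\qquad\text{for all }v\in\tfrac12K_i .
\]
Thus $\xi:=\nabla\varphi(w)-\nabla\varphi(w^i)$ lies in $2\eps S^{-1}K_i^\circ\subseteq B_i$. The choice $v=x-x_i$ gives $\ip\xi{w-w^i}\le\eps$. By mollification, $\xi=\bar H(w-w^i)$ for an averaged Hessian with $0\preceq\bar H\preceq\kappa I$. Hence $\|\xi\|^2\le\kappa\ip\xi{w-w^i}\le t^2$, and $\nabla\varphi(w)\in\Cc_i$.

\paragraph{Volume.}
We have $|B_i|\lesssim|K_i|^{-1}\prod_k(\eps/s_k)$. Since $E_i^\circ$ contains the unit ball, $B_i$ contains $\pm(\eps/s_k)e_k$. Translate $B_i\cap[-t,t]^d$ by the vectors $2t\sum_kn_ke_k$ with integers $0\le n_k\le\eps/(2ts_k)$. The translates have disjoint interiors and lie in $(d+1)B_i$. Therefore
\[
|\Cc_i|\lesssim|B_i|\prod_k\min\{1,ts_k/\eps\}\lesssim|K_i|^{-1}\prod_k\min\{\eps/s_k,t\}.
\]
Summing with~\eqref{eq:sums} completes the proof.\qed

\section{Complexity Analysis of REEF}

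\subsection{Proof of the First Part of Theorem~\ref{thm:area}}\label{app:area}

Let $\Lambda=\log(\kappa N/\eta)$. There are $\Oc(\Lambda^d)$ boxes and $\Oc(\Lambda)$ values of $\eps$. Each run has $\Oc(n)$ cells, at $\Oc(\Lambda)$ calls each. So the envelopes cost $\Oc(n\Lambda^{d+2})$ calls.

\paragraph{Each box is enclosed in volume $\Oc(Vn/N)$.}
Let $\eps_0=\max_{J\ne\emptyset}(a_JW_J/n^2)^{1/j}$, attained at $J$. Then $\delta^2/n^2\lesssim\eps_0\lesssim\kappa$, so the algorithm tries some $\eps\in[\eps_0,2\eps_0)$. For this value,
\[
P(\eps)\lesssim n^2\lesssim a_JW_J\eps^{-j}.
\]
The first inequality shows that the run is not aborted. In Proposition~\ref{prop:cover}, bound the minimum by $\eps/s_k$ for $k\in J$ and by $t$ for $k\notin J$. The total volume is then at most a constant times
\[
a_Jt^m\lesssim a_J(\kappa^ja_JW_J)^{m/(2j)}n^{-m/j}\lesssim V\kappa^{m\tau_jd/j}n^{-m/j}\le\frac{Vn}N .
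\]
The middle step is Proposition~\ref{prop:slice}. The last step uses $n\ge N^{j/d}\kappa^{m\tau_j}$. So the kept cells cover $\nabla\varphi(\Delta^\delta)$, and their volumes sum to $\Sigma\lesssim Vn\Lambda^d/N$.

\paragraph{The ideal sampler.}
Suppose first that \textsc{Steer} returns $w(y)$ exactly. A proposal has density $\nu(y)/\Sigma$. So accepted proposals are independent, with density proportional to $\alpha(w(y))$. By Lemma~\ref{lem:grad} they give uniform points on the part of $\F$ reached by $\Delta^\delta$. The rest of $\F$ has area $\Oc(\kappa^d\delta)$, while $\F$ has area $\gtrsim1$. For small $c_*$, the first $N$ ideal outputs therefore agree with $Z_1,\dots,Z_N$, under a suitable coupling, except with probability $\eta/3$.

A trial is accepted with probability $p\asymp V/\Sigma\gtrsim N/(n\Lambda^d)$. By the Chernoff bound, $\Oc((N+\log(1/\eta))/p)=\Oc(n\Lambda^{d+1})$ trials give $N$ acceptances except with probability $\eta/3$. We take this last bound as the trial limit. Every proposal is within $\Oc(t)=\Oc(\kappa)$ of $D$, so a trial costs $\Oc(\Lambda)$ calls. The total is $\Oc(n\Lambda^{d+2})$, and $d+2=M+1$.

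\paragraph{Finite steering accuracy.}
Run the ideal and the real sampler with the same proposals and the same uniform random thresholds. Their decisions in one trial differ with probability
\[
p'\le\frac1\Sigma\int|\alpha(w(y))-\alpha(\tilde w(y))|\,dy\lesssim\frac{\kappa^d\zeta}\Sigma .
\]
To see the last bound, note that the integrand vanishes unless $w(y)$ is interior, because $\zeta=\delta/(2M)$. So we may substitute $y=\nabla\varphi(w)$, with Jacobian at most $\kappa^d$. The integrand is at most $1$, and it is $\Oc(\zeta)$ outside the $\zeta$-neighborhood of $\partial\Delta^\delta$, which has volume $\Oc(\zeta)$.

By Wald's identity, the expected number of disagreements up to the $N$th ideal acceptance is $Np'/p\lesssim N\kappa^d\zeta$. This is at most $\eta/3$ for small $c_*$. If there is no disagreement, each real output is within $\Oc(\kappa\zeta)\le\eta$ of the ideal one. The three failure probabilities sum to $\eta$.\qed

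\subsection{Proof of the First Part of Theorem~\ref{thm:space}}\label{app:space}

Let $\Lambda=\log(\kappa N)$. We first build, for $0<\rho\le\kappa$, a set of answers that is $C_1\rho$-dense in $\F$, where $C_1$ is a constant.

\paragraph{The boundary.}
Put $\delta=\rho/(4M\kappa)$ and $\eps=\rho^2/\kappa$, so that $t=\rho$. Run $\textsc{Cover}(R,\eps)$ on every $R\in\mathcal R_\delta$ that meets $\partial\Delta^\delta$. By invariance of domain, $\partial D\subseteq\nabla\varphi(\partial\Delta)$. Every point of $\partial\Delta$ is within $\Oc(\delta)$ of $\partial\Delta^\delta$. So every point of $\partial D$ is within $\Oc(\rho)$ of a cell center $\nabla\varphi(w^i)$.

\paragraph{The interior.}
To \emph{test} a grid point $y\in\rho\mathbb Z^d$, compute $\tilde w=\textsc{Steer}(y,\rho/\kappa)$. Call $y$ \emph{live} if $\|\nabla\varphi(\tilde w)-y\|\le\rho$. Grid points in $D$ are live, and live points are within $\rho$ of $D$. First test the $\Oc(1)$ grid points near each cell center, so as to include all grid points within $\rho$ of $\partial D$. Then keep testing the untested grid neighbors of live points.

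Every grid point in $D$ gets tested. Indeed, walk from it along a grid line, and consider the last point before the walk first leaves $D$. That point is within $\rho$ of $\partial D$, and all points on the way are live. Every point of $D$ is within $\sqrt d\rho$ of $\partial D$ or of a grid point in $D$. By Lemma~\ref{lem:grad}, the answers are $C_1\rho$-dense in $\F$.

\paragraph{Selection.}
For $\rho=\kappa,\kappa/2,\dots$, build this set and select $N$ of its points, each time taking a point farthest from those already selected. The smallest pairwise distance $\ell$ among the selected points is at least their covering radius within the set. (If the set has fewer than $N$ points, select all of them and put $\ell=0$.) So they cover $\F$ with radius $\ell+C_1\rho$. Stop if $\ell\ge C_1\rho$; the output is then $2$-evenly spaced.

If we do not stop, $N$ balls of radius $2C_1\rho$ cover $\F$. Also $D$ has diameter $\Oc(\kappa)$. So in every round that is executed, $N$ balls of radius $\Oc(\rho)$ cover $D$. By the area formula on slices, $a_J$ is at most a constant times the volume of the projection of $D$ to the coordinates $J$. Hence
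\begin{equation}\label{eq:rho}
1\lesssim V\lesssim N\rho^d,\qquad a_J\lesssim N\rho^j .
\end{equation}
In particular $\rho\gtrsim N^{-1/d}$, there are $\Oc(\Lambda)$ rounds, and each has $\Oc(N)$ live points.

\paragraph{Number of cells.}
We bound the terms of $P(\eps)$ using~\eqref{eq:rho}. For $j\le d-2$,
\[
a_JW_J\eps^{-j}\lesssim N\kappa^j\rho^{-j}\lesssim\kappa^{d-1}N^{2-2/d}.
\]
For $j=d-1$, the second part of Proposition~\ref{prop:slice} gives
\[
a_JW_J\eps^{-j}\lesssim V\kappa^{d-1}\rho^{2-2d}\lesssim N\kappa^{d-1}\rho^{2-d}\lesssim\kappa^{d-1}N^{2-2/d}.
\]
For $j=d$, note that the last weight is at least $1/(2M)>\delta$ on a box. So a box meeting $\partial\Delta^\delta$ has some $s_k\lesssim\delta$. Since $\det H\le\kappa\det H_{[d]-k,[d]-k}$, the term of $[d]$ is at most $\kappa s_k^2/\eps\lesssim1$ times the term of $[d]-k$.

Thus $\sqrt{P(\eps)}\lesssim\Qs$. A round has $\Oc(\Qs\Lambda^d)$ cells and tests, at $\Oc(\Lambda)$ calls each. The total over all rounds is $\Oc(\Qs\Lambda^{d+2})$.\qed

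\section{Proofs of the Lower Bounds}

\subsection{Common Tools}

We describe instances~\eqref{eq:inst} by their functions $\varphi$.

\begin{lemma}[Hiding]\label{lem:hide}
Suppose that $\varphi_c$ agrees with $\varphi_0$ near every weight outside a set $\Omega_c$. Suppose that, for some distribution of the index $c$, each fixed weight lies in $\Omega_c$ with probability at most $\pi$. Then for every algorithm making at most $T$ calls there is a $c$ such that, with probability at least $1-T\pi$, all answers on $\varphi_c$ lie on the front of $\varphi_0$.
\end{lemma}
\begin{proof}
Fix the random choices of the algorithm and run it on $\varphi_0$ for up to $T$ calls. With probability at least $1-T\pi$ over $c$, no call lies in $\Omega_c$, and then the run on $\varphi_c$ is identical. Now average over the random choices and fix a good $c$.
\end{proof}

Fix a smooth convex $G:\R\to\R$ with $G=0$ on $(-\infty,0]$, $G''>0$ on $(0,2)$, $G''=0$ on $[2,\infty)$ and $G(1)=1$.

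\begin{lemma}[Bump]\label{lem:bump}
Let $j,m\ge1$ and $j+m=d$. There are a constant $a\in(0,1)$ and a smooth function $b(p,u)$ on $\R^j\times\R^m$ such that:
\begin{enumerate}[label=(\alph*)]
\item $b$ vanishes near every point with $u\ge0$ that lies outside $(-1,1)^j\times[0,1)^m$;
\item $-\frac12\Diag\big(\mathbf 1\{p\in(-1,1)^j\}I_j,\,0\big)\preceq\nabla^2b\preceq I$ everywhere;
\item on $[-a,a]^d$ we have $\nabla^2b\succeq\Diag(0,aI_m)$ and $\partial b/\partial u_m\le-2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a smooth $0\le\psi\le1$ that is supported in $(-1,1)^j$ and equals $1$ near $0$. Put
\[
q(p,u)=\psi(p)-\tfrac12-\sum_l\big(1-G(1-u_l)\big),\qquad b=\gamma\,G(q).
\]
At the points in (a) we have $q\le-\frac12$, which proves (a). Next,
\[
\nabla^2b=\gamma G''(q)\nabla q\nabla q^\top+\gamma G'(q)\Diag\big(\nabla^2\psi,\,G''(1-u_1),\dots,G''(1-u_m)\big).
\]
All factors are bounded, and only $\nabla^2\psi$ can contribute negatively. So (b) holds for small $\gamma>0$. At the origin $q=\frac12$, $\nabla^2\psi$ vanishes nearby, and $G'(\frac12)$, $G'(1)$, $G''(1)$ are positive. So (c) holds for small $a$.
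\end{proof}

In the next two proofs we use the coordinates $x_k=w_k+\dots+w_d$. In them the simplex is $\Delta'=\{1\ge x_1\ge\dots\ge x_d\ge0\}$. All our functions will satisfy $\frac12I\preceq\nabla_x^2\varphi\preceq2\kappa I$ on $\R^d$. By the computation in Appendix~\ref{app:grad}, their traversal speeds are $\gtrsim1$ and $\lesssim\kappa$, and surface area is $\asymp\det\nabla_x^2\varphi\,dx$. Applying the constructions with $\kappa/\kappa_0$ in place of $\kappa$, and rescaling by a constant, gives instances that satisfy Assumption~\ref{ass}. This changes the bounds only by constants. Finally, $\partial\varphi/\partial x_d$ is a fixed linear function of the objective vector. We call it the \emph{height} of a point of the front.

\subsection{Proof of the Second Part of Theorem~\ref{thm:area}}\label{app:lowarea}

\paragraph{At least $N/2$ calls are needed.}
Take $\varphi=\|x\|^2/2$ and accuracy $\eta=cN^{-1/d}$. For small $c$, each $Z_i$ has another $Z_l$ within distance $2\eta$ with probability at most $\frac14$. So with probability at least $\frac12$, at least $N/2$ of the $Z_i$ have no such neighbor. If the sampler also succeeds, their outputs are distinct, and each needs its own call.

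\paragraph{Scales.}
Put $\sigma_k=\kappa^{-\tau_k}$, $t=N^{-1/d}$ and $r=t/\kappa$. Then
\begin{equation}\label{eq:sigma}
(\sigma_k/\sigma_{k-1})^{d-k+1}=1/\kappa .
\end{equation}
Multiplying over $k\le j$ gives $\sigma_j^m\prod_{k\le j}\sigma_k=\kappa^{-j}$. Since the $\sigma_k$ are nonincreasing,
\begin{equation}\label{eq:prod}
N^{j/d}\kappa^{m\tau_j}=\prod_{k\le j}\frac{\sigma_k}r,\qquad \Qa=\prod_{k=1}^d\max\Big\{1,\frac{\sigma_k}r\Big\}.
\end{equation}
Let $j$ be the number of $k\in[d]$ with $\sigma_k\ge2^{d+1}r$. Then $\Qa\lesssim\prod_{k\le j}\sigma_k/r$. If $j=0$ or $j=d$, this is at most $N$ and we are done. Assume $1\le j<d$.

\paragraph{The base front has bounded area.}
Let $\varphi_0(x)=\sum_kg_k(x_k)$. For $k>j$ take $g_k(x_k)=x_k^2/2$. For $k\le j$ take $g_k$ smooth with $1\le g_k''\le\kappa$, $g_k''=\kappa$ on $[0,\sigma_k]$, and $g_k''=1$ on $[2\sigma_k,\infty)$. Every point of this front has height $x_d\ge0$. Expanding the product of the $g_k''$,
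\[
\int_{\Delta'}\det\nabla^2\varphi_0\le\sum_{\{k_1<\dots<k_i\}\subseteq[j]}\kappa^i\,\big|\{x\in\Delta':x_{k_l}\le2\sigma_{k_l}\text{ for all }l\le i\}\big| .
\]
On $\Delta'$, a bound on $x_k$ also bounds all later coordinates. With $k_0=0$, the volume in the sum is therefore at most
\[
2^d\prod_{l\le i}\big(\sigma_{k_l}/\sigma_{k_{l-1}}\big)^{d-k_l+1}\le2^d\kappa^{-i},
\]
by $\sigma_{k_{l-1}}\ge\sigma_{k_l-1}$ and~\eqref{eq:sigma}. So the area is $\Oc(1)$.

\paragraph{The hidden bump.}
Inside $\prod_{k\le j}[2^{-k}\sigma_k,\,2^{1-k}\sigma_k]$ choose disjoint cubes $c+(-r,r)^j$. Each side of this set has length at least $2r$, so we can choose $n\gtrsim\prod_{k\le j}\sigma_k/r\gtrsim\Qa$ cubes. Put
\[
\varphi_c(x)=\varphi_0(x)+\kappa r^2\,b\big((x-(c,0))/r\big).
\]
When the first $j$ coordinates lie in the cube, $g_k''=\kappa$ for all $k\le j$. So Lemma~\ref{lem:bump}(b) gives $\frac12I\preceq\nabla^2\varphi_c\preceq2\kappa I$ on $\R^d$. By (a), $\varphi_c$ agrees with $\varphi_0$ near every point of $\Delta'$ outside $\Omega_c=(c+(-r,r)^j)\times[0,r)^m$. Its front thus has area $\lesssim1+(\kappa r)^d\lesssim1$.

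Consider the points $(c,0)+r(p,u)$ with $\|p\|_\infty<a$ and $a>u_1>\dots>u_m>0$. They lie in $\Delta'$, because the intervals $[2^{-k}\sigma_k,2^{1-k}\sigma_k]$ are in decreasing order and $2^{-j}\sigma_j\ge2r$. They form a set of volume $\asymp r^d$. On it, (c) gives $\nabla^2\varphi_c\succeq a\kappa I$, and the height is at most $ar-2a\kappa r\le-at$. Its image has area $\gtrsim t^d=1/N$. Hence, with probability at least a constant $c_0>0$, some $Z_i$ has height at most $-at$.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:hide} with $\pi=1/n$. For some cube, all outputs have nonnegative height with probability at least $1-T/n$. If the accuracy is a small enough multiple of $t$, the sampler then fails with probability at least $c_0-T/n$, under any coupling. A failure probability of at most $c_0/2$ forces $T\ge c_0n/2\gtrsim\Qa$.\qed

\subsection{Proof of the Second Part of Theorem~\ref{thm:space}}\label{app:lowspace}

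Evenly spaced points are distinct, so $N$ calls are needed. Let $t=C\Gamma N^{-1/d}$, where $C$ is a large constant, and let $r=t/\sqrt\kappa$. It remains to prove the bound $\Omega(r^{1-d})$, and we may assume $r\le2^{-d}$.

Take $\varphi_0=\|x\|^2/2$, and the bump with $j=d-1$ and $m=1$. Choose $n\gtrsim r^{1-d}$ disjoint cubes $c+(-r,r)^{d-1}$ inside $\prod_{k<d}[2^{-k},2^{1-k}]$. With $x'=(x_1,\dots,x_{d-1})$, put
\[
\varphi_c(x)=\varphi_0(x)+r^2\,b\big((x'-c)/r,\ \sqrt\kappa\,x_d/r\big).
\]
By Lemma~\ref{lem:bump}(b), $\frac12I\preceq\nabla^2\varphi_c\preceq2\kappa I$. By (c), the front point of the weight $(c,0)$ has height at most $-2at$.

Suppose that all outputs lie on the front of $\varphi_0$. Their heights are nonnegative, so their covering radius is $\gtrsim t$. That front is an $\Oc(1)$-Lipschitz image of $\Delta'$, so two of the outputs are within $\Oc(N^{-1/d})$ of each other. For large $C$ the output is therefore not $\Gamma$-evenly spaced. Lemma~\ref{lem:hide} with $\pi=1/n$ now gives $T\ge n/2$.\qed

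\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

In this proof all constants are absolute, and we use the coordinates $w$. Let $n=\lfloor d/2\rfloor$, so that $d\le3n$. For a constant $\kappa\ge1$ to be fixed below, let
\[
\varphi_0(w)=\frac\kappa2\sum_{k\le n}w_k^2+\frac12\sum_{k>n}w_k^2 .
\]
Take a smooth, compactly supported $\psi:\R\to[-1,1]$ that equals $1$ on $[0,\frac13]$ and $-1$ on $[\frac23,1]$. For $\xi\in\{\pm1\}^n$, and with $x=d\cdot w$, put
\[
q_\xi(x)=\frac1n\Big[\sum_{k\le n}\xi_k\psi(x_k)-\sum_{k>n}\big(1-G(1-x_k)\big)\Big]-\frac12,\qquad
\varphi_\xi(w)=\varphi_0(w)+\frac{\gamma\kappa n}{d^2}\,G(q_\xi(x)).
\]
The Hessian of the added term is
\[
\gamma\kappa\Big[nG''(q_\xi)\nabla q_\xi\nabla q_\xi^\top+G'(q_\xi)\Diag\big((\xi_k\psi''(x_k))_{k\le n},\,(G''(1-x_k))_{k>n}\big)\Big].
\]
Here $n\|\nabla q_\xi\|^2$ is bounded, and negative contributions occur only in the first $n$ coordinates. So a small absolute $\gamma>0$ gives $\frac12I\preceq\nabla^2\varphi_\xi\preceq2\kappa I$. The objectives~\eqref{eq:inst} then satisfy the hypothesis with $\mu=1/(2\kappa)$.

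\paragraph{Most of the area is far from the base front.}
Let $a\le\frac13$ be a small constant. For $k\le n$, let $x_k$ range over $[0,\frac13]$ if $\xi_k=1$ and over $[\frac23,1]$ if $\xi_k=-1$. For $k>n$, let it range over $[0,a]$. The corresponding weights lie in $\Delta$ and have volume at least $(a/d)^d$. On them $q_\xi\ge\frac14$, so $\nabla^2\varphi_\xi\succeq c_1\kappa I$ for a constant $c_1>0$. Hence $|\nabla\varphi_\xi(\Delta)|\ge(c_1a\kappa/d)^d$.

The set of $y$ within $\ell_\infty$-distance $1/d$ of $\nabla\varphi_0(\Delta)$ has volume at most $\kappa^n3^d/d!\le(3e\sqrt\kappa/d)^d$. Surface area is $\|\bw\|\,dy$, with $M^{-1/2}\le\|\bw\|\le1$. So for a uniform point $Z$ on the front of $\varphi_\xi$, the point $L(Z)$ lies in this set with probability at most
\[
\sqrt M\,\Big(\frac{3e}{c_1a\sqrt\kappa}\Big)^d .
\]
Fix the constant $\kappa$ so large that this is at most $\frac18$ for all $d$. Since $\|L(z)-L(Z)\|_\infty\le\sqrt2\|z-Z\|$, the sampler's output lies on the front of $\varphi_0$ with probability at most $\frac18+\frac14$.

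\paragraph{The signs are hard to find.}
Fix $w\in\Delta$. If $q_\xi(d\cdot w)\ge0$, then $\sum_{k\le n}\xi_k\psi(x_k)\ge n/2$. For uniformly random $\xi$, Hoeffding's inequality bounds the probability of this by $e^{-n/8}$. Where $q_\xi<0$, the functions $\varphi_\xi$ and $\varphi_0$ agree locally. Lemma~\ref{lem:hide} gives $1-Te^{-n/8}\le\frac38$, and so $T\ge\frac58e^{n/8}$.\qed

\section{Limitations}

We count exact LS calls only. We do not count the work inside the solver or between calls, and we do not analyze inexact solves. The constants and the powers of the logarithms grow with $M$ and have not been optimized, and we report no experiments. LS does not reach unsupported parts of a nonconvex front. The lower bounds are worst-case statements over Assumption~\ref{ass}. Their instances are infinitely differentiable, but the third derivatives are not uniformly bounded, so quantitative higher-order smoothness, as assumed in~\cite{surface}, may permit fewer calls.

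\end{document}
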